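# AN EXACT CRITERION FOR q-LINEAR CONVERGENCE OF THE MULTICHANNEL TVL1 ALTERNATING MINIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang and Yin analyzed an alternating minimization algorithm for a quadratically penalized TVL1 deblurring model in which finite differences are measured in the Euclidean norm. We determine exactly which finite, coercive convex functions $h$ can replace this norm without loss of q-linear convergence. For fixed penalty parameters, the algorithm converges q-linearly for all operators with trivial common null space, all data and all starting points if and only if two conditions hold. Every set on which $h$ touches a supporting affine function must be locally polyhedral, and on bounded sets the gap must grow at least quadratically away from that set. Sufficiency follows known error bound arguments; the converse is the main result. For rotation-invariant norms, a slow orbit already occurs with ordinary finite differences and a positive $2\times2$ cross-channel blurring kernel. We also classify all norms of the singular values of the image Jacobian.

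**Key words.** impulsive noise, cross-channel blur, vectorial total variation, alternating minimization, q-linear convergence

**AMS subject classifications.** 68U10, 65K10, 90C25, 52A41

## 1. Introduction.

An $n\times n$ image $\bar u$ with $m$ channels is observed as $f=K\bar u+\omega$, where $K$ is a cross-channel blur and $\omega$ is impulsive noise. We study the restoration model

$$\min_u\ \sum_{i=1}^N\alpha_i h(G_iu)+\tau\|Ku-f\|_1, \tag{1.1}$$

where $\alpha_i,\tau>0$ and $h:\mathbb R^q\to\mathbb R$ is convex and coercive. In imaging, $N=n^2$ and $G_iu$ collects finite differences at pixel $i$.

Let $G=(G_1;\dots;G_N)$, $H=(G;K)$, $b=(0;f)$ and $v=(\mathbf w_1;\dots;\mathbf w_N;z)$. After a rescaling that merges their two penalty parameters, the algorithm of Yang, Zhang and Yin [15] alternately minimizes

$$\Psi(v,u)=\sum_i\alpha_ih(\mathbf w_i)+\tau\|z\|_1+\frac\beta2\|v-(Hu-b)\|^2 \tag{1.2}$$

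in $v$ and in $u$. For $h=\|\cdot\|_2$, their Theorem 3.6 shows that the error is eventually multiplied by at most $\sqrt{\rho(P_{EE})}$ per iteration. Here $P_{EE}$ is a principal submatrix of an orthogonal projection, and its spectral radius may equal one. They remark that the algorithm makes sense for other convex $h$.

We find the largest class of functions $h$ for which q-linear convergence holds on every instance. On this class it holds from the first iteration. Outside it, some orbit fails to converge q-linearly.

### 1.1. Multichannel regularizers.

For first-order differences, $G_iu$ is an $m\times2$ Jacobian, and $h$ decides how the channels are coupled. The Frobenius norm gives the model of [15]. The spectral norm was proposed in [7] and the nuclear norm in [9]. Many further choices are compared in [6]. Changing $h$ affects only the shrinkage step and leaves the FFT-based step intact.

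### 1.2. Linear convergence theory.

The algorithm is a proximal gradient method in $v$, so the error bound theory of Luo and Tseng [12] applies. Error bounds are known for sums of Euclidean norms [13], for the sparse group lasso [17], and for sums of $\ell_r$ norms with $r\in[1,2]\cup\{\infty\}$ [19]. Zhou and So [18] and Drusvyatskiy and Lewis [5] gave general sufficient conditions, which combine growth of the regularizer with regularity of an intersection. Growth of spectral functions is studied in [4]. The passage from growth to q-linear convergence of the iterates is treated in [3], and local rates under nondegeneracy in [11].

On the negative side, error bounds can fail for $\ell_r$ norms with $2<r<\infty$ [19] and for the nuclear norm [18]. Tangency is also a classical cause of slow alternating projections [2]. These results concern particular functions or sets. Moreover, failure of an error bound does not by itself exhibit a slow orbit. We know of no earlier condition on a general convex regularizer that is both necessary and sufficient.

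### 1.3. Contributions.

Theorem 3.5 gives such a condition for every finite, coercive convex $h$. It assumes neither uniqueness of solutions nor strict complementarity. Its sufficiency half is a short variant of the arguments in [3, 5, 18]. In particular, linear convergence in the Euclidean case already follows from [13]. The new half is necessity. We show that any failure of the condition is visible along a single ray, and we turn that ray into a slow orbit. For semialgebraic $h$, this orbit converges no faster than a power of $k$.

For rotation-invariant norms, Theorem 4.1 realizes the slow orbit with forward differences and a positive $2\times2$ convolution kernel. Theorem 4.2 decides the condition for all norms of singular values. For example, with three channels the nuclear and spectral norms both fail, while every strict convex combination of the two succeeds.

### 1.4. Organization.

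Section 2 states the algorithm and the condition on $h$. Section 3 proves the criterion. Section 4 treats multichannel images, and Section 5 concludes.

## 2. Basic algorithm and admissible regularizers.

Unmarked norms are Euclidean, $\|u\|_M^2=u^\top Mu$, and $\rho(\cdot)$ is the spectral radius. An *instance* consists of matrices $G_i,K$ of any compatible sizes, data $f$, and positive parameters $\alpha_i,\tau,\beta$, subject to the standing assumption of [15].

**Assumption 1.** $\mathcal N(G)\cap\mathcal N(K)=\{0\}$.

Then $M=H^\top H$ is positive definite, $P=HM^{-1}H^\top$ is an orthogonal projection, and $\Psi$ attains its minimum $\Psi^*$.

### 2.1. The alternating minimization algorithm.

**Algorithm 1.** Choose $u^0$. For $k=0,1,\dots$, compute

1. $v^{k+1}=\arg\min_v\Psi(v,u^k)$;
2. $u^{k+1}=M^{-1}H^\top(v^{k+1}+b)$.

The function $F(u)=\min_v\Psi(v,u)$ is convex and differentiable, with $\nabla F(u^k)=\beta H^\top(Hu^k-b-v^{k+1})$. Hence

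$$u^{k+1}=u^k-\beta^{-1}M^{-1}\nabla F(u^k). \tag{2.1}$$

The following standard fact extends the convergence theorems of [14, 15].

**Proposition 2.1.** *For every minimizer $(\hat v,\hat u)$ of $\Psi$ and every $k\ge0$,*

$$\|u^{k+1}-\hat u\|_M^2\le\|v^{k+1}-\hat v\|^2\le\|u^k-\hat u\|_M^2-\frac2\beta\big(\Psi(v^{k+1},u^k)-\Psi^*\big). \tag{2.2}$$

*The iterates converge to a minimizer $(v^*,u^*)$.*

*Proof.* The first inequality holds because $H(u^{k+1}-\hat u)=P(v^{k+1}-\hat v)$. Strong convexity in $v$ gives

$$\Psi(v^{k+1},u^k)+\tfrac\beta2\|v^{k+1}-\hat v\|^2\le\Psi(\hat v,u^k)=\Psi^*+\tfrac\beta2\|u^k-\hat u\|_M^2,$$

which is the second. Thus the iterates are bounded and the objective gaps are summable. Any cluster point of $(v^{k+1},u^k)$ is therefore a minimizer, and applying (2.2) to it proves convergence. □

### 2.2. Contact sets and growth.

Let $h$ be any finite convex function. For a subgradient $p\in\partial h(x_0)$, define the *gap* and the *contact set* by

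$$h_p(x)=h(x)-h(x_0)-\langle p,x-x_0\rangle,\qquad C_p=\{x:h_p(x)=0\}.$$

Both depend only on $p$. If $h$ is a norm, then $h_p=h-\langle p,\cdot\rangle$ and $C_p$ is a cone.

**Definition 2.2.** The function $h$ is *admissible* if, for every subgradient $p$:

- **(P)** every nonempty intersection of $C_p$ with a closed cube is a polytope;
- **(Q)** on each bounded set there is $c>0$ such that $h_p(x)\ge c\operatorname{dist}(x,C_p)^2$.

We use Hoffman's bound [8]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

**Proposition 2.3.** *Convex piecewise linear functions, the function $\|\cdot\|^2$, and norms with a strongly convex square are admissible. Admissibility is preserved by positive multiples, finite sums and composition with affine maps.*

*Proof.* The first case is Hoffman's bound, and the second is immediate.

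Let $h$ be a norm with strongly convex square. If $p$ has dual norm less than one, then $h_p(x)\ge c\|x\|$. Otherwise choose $x_0$ with $h(x_0)=\langle p,x_0\rangle=1$. Since $p\in\partial(h^2/2)(x_0)$, we have $h_p(x)\ge c\|x-x_0\|^2$ whenever $h(x)=1$. By homogeneity,

$$h(x)h_p(x)\ge c\|x-h(x)x_0\|^2\quad\text{for all }x.$$

Thus $C_p=\mathbb R_+x_0$ and (Q) holds.

By the subdifferential sum and chain rules, a gap of a sum is a sum of gaps. Likewise, a gap of $h\circ\mathcal A$, with $\mathcal A$ affine, has the form $h_p\circ\mathcal A$. The new contact sets are nonempty intersections or preimages, so (P) is preserved. On bounded sets,

$$\operatorname{dist}(x,C\cap C')\le c\big(\operatorname{dist}(x,C)+\operatorname{dist}(x,C')\big),\qquad \operatorname{dist}(x,\mathcal A^{-1}C)\le c\operatorname{dist}(\mathcal Ax,C).$$

These follow from Hoffman's bound after intersecting the contact sets $C,C'$ with a sufficiently large cube. They give (Q). □

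To detect failure of admissibility we use the envelope

$$\phi_p(y)=\min_x\big\{h_p(x)+\tfrac12\|y-x\|^2\big\}.$$

It is convex and differentiable, and it vanishes exactly on $C_p$. Its gradient is $y$ minus the minimizing $x$. Consequently,

$$\phi_p\le\min\{h_p,\tfrac12\operatorname{dist}(\cdot,C_p)^2\},\qquad\|\nabla\phi_p\|\le\sqrt{2\phi_p},\qquad\sqrt{2\phi_p}\text{ is 1-Lipschitz}. \tag{2.3}$$

The last property holds because $\sqrt{2\phi_p(y)}=\min_x\|(\sqrt{2h_p(x)},\,y-x)\|$.

**Definition 2.4.** A *slow ray* is a triple $(p,x,d)$ such that

$$x\in C_p,\qquad x+td\notin C_p\ \text{ for all }t>0,\qquad\liminf_{t\downarrow0}t^{-2}\phi_p(x+td)=0.$$

It has *order* $a>2$ if $\phi_p(x+td)=O(t^a)$ as $t\downarrow0$.

## 3. Convergence analysis.

We begin with two geometric lemmas. For a closed convex set $C$ and $x\in C$, let

$$R_x=\{d:x+td\in C\text{ for some }t>0\},\qquad L_x=R_x\cap(-R_x).$$

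The first lemma goes back to Klee [10]; we include a proof.

**Lemma 3.1.** *If $R_x$ is closed for every $x\in C$, then every nonempty intersection of $C$ with a closed cube is a polytope.*

*Proof.* Call $x$ *conical* if $C$ coincides with $x+R_x$ near $x$. Suppose that some point is not conical, and choose such a point $x$ with $\dim L_x$ maximal.

The set $C-x$ contains a neighborhood of zero in $L_x$. If it also contained all short vectors of $R_x\cap L_x^\perp$, then taking midpoints would show that $x$ is conical. Hence there are unit vectors $d_j\in R_x\cap L_x^\perp$ and $t_j\downarrow0$ with $x+t_jd_j\notin C$. Along a subsequence, $d_j\to d\in R_x\cap L_x^\perp$.

Choose $t>0$ with $x+2td\in C$, and put $x'=x+td$. Then $R_{x'}\supset R_x+\mathbb Rd$, so $\dim L_{x'}>\dim L_x$ and $x'$ is conical. The vectors $t(d_j-d)$ lie in $R_{x'}$ and tend to zero. Thus $x+td_j=x'+t(d_j-d)\in C$ for large $j$. By convexity this contradicts the choice of $t_j$.

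Every point of $C$ is therefore conical, and so is every point of its intersection with a cube. Extreme points cannot accumulate at a conical point. By compactness, the intersection has finitely many extreme points. □

**Lemma 3.2.** *A finite convex function that is not admissible has a slow ray.*

*Proof.* Suppose that (P) fails for $C_p$. Lemma 3.1 gives $x\in C_p$ and $d\in\overline{R_x}\setminus R_x$. Then $x+td\notin C_p$ for $t>0$, while $\operatorname{dist}(x+td,C_p)=o(t)$. By (2.3), the ray is slow.

Now suppose that (P) holds and (Q) fails for $p$. There is a bounded sequence $x_j=\pi_j+t_jd_j$ such that $\pi_j$ is the projection of $x_j$ on $C_p$, $\|d_j\|=1$, $t_j>0$ and $h_p(x_j)=o(t_j^2)$. Continuity forces $t_j\to0$.

Let $\Pi$ be the intersection of $C_p$ with a cube containing every $\pi_j$ in its interior. Passing to a subsequence, we may assume that $d_j\to d$ and that all $\pi_j$ lie in the relative interior of one face $\Phi$ of the polytope $\Pi$. Put $x=\pi_1$. The normal cone of $\Pi$ is constant on this relative interior, so the unit vector $d$ is normal to $C_p$ at $x$. In particular, $x+td\notin C_p$ for $t>0$.

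Since $x$ is relatively interior to the bounded set $\Phi$, there is a fixed $\lambda\in(0,1)$ such that $x=\lambda\pi_j+(1-\lambda)y_j$ with $y_j\in\Phi$ for every $j$. Convexity gives $h_p(x+\lambda t_jd_j)\le\lambda h_p(x_j)$. By (2.3),

$$\sqrt{2\phi_p(x+\lambda t_jd)}\le\sqrt{2\lambda h_p(x_j)}+\lambda t_j\|d_j-d\|=o(t_j).$$

So $(p,x,d)$ is a slow ray. □

We next prove sufficiency. Consider the blocks of $\beta(Hu^*-b-v^*)$ that lie in the interior of $\alpha_i\partial h(0)$ or of $[-\tau,\tau]$, as appropriate. Let $L$ be the set of their coordinates and $E$ its complement. These generalize the index sets of [15]. We set $\rho(P_{EE})=0$ if $E$ is empty.

**Theorem 3.3 (q-linear convergence).** *Let $h$ be coercive and admissible. For every instance and every bounded set of starting points, there is $\theta<1$ such that*

$$\|u^{k+1}-u^*\|_M\le\|v^{k+1}-v^*\|\le\theta\|u^k-u^*\|_M\qquad\text{for all }k\ge0, \tag{3.1}$$

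*where $(v^*,u^*)$ is the limit of the orbit. For large $k$, both errors contract by a factor at most $\min\{\theta,\rho(P_{EE})\}$ per iteration.*

*Proof.* By (2.2), all the iterates lie in one bounded set. By Proposition 2.3, $\Psi$ is admissible. Let $V^*$ be the set of $v$-components of its minimizers. Condition (Q) for $\Psi$ at the subgradient zero gives $c>0$ with

$$\tfrac2\beta\big(\Psi(v^{k+1},u^k)-\Psi^*\big)\ge c\operatorname{dist}(v^{k+1},V^*)^2.$$

Let $\hat v\in V^*$ be nearest to $v^{k+1}$. By (2.2), $\|v^*-\hat v\|\le\|v^{k+1}-\hat v\|$, so $\|v^{k+1}-v^*\|\le2\operatorname{dist}(v^{k+1},V^*)$. Applying (2.2) to $(v^*,u^*)$ proves (3.1) with $\theta=(1+c/4)^{-1/2}$.

On a block of $L$, the component of $v^*$ is zero, and the proximal map in step 1 vanishes near the corresponding block of $Hu^*-b$. Hence $v_L^k=v_L^*=0$ eventually. Let $R$ be the coordinate projection on $E$, so that $\|RP\|^2=\|PR\|^2=\rho(P_{EE})$. For large $k$, blockwise nonexpansiveness gives

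$$\|v^{k+1}-v^*\|\le\|RPH(u^k-u^*)\|,\qquad\|u^{k+1}-u^*\|_M=\|PR(v^{k+1}-v^*)\|.$$

Each half-step thus gains a factor $\sqrt{\rho(P_{EE})}$. □

For the converse we use the two regimes of the penalized $\ell_1$ term. Rows with small residual act quadratically and keep the orbit near a slow ray. Rows with large residual, the outliers, add no curvature along it.

**Lemma 3.4.** *Let $h$ be coercive with a slow ray $(p,x,d)$. Let $K_0$ be an injective matrix with $q$ columns, and let $\zeta$ satisfy*

$$\|\zeta\|_\infty\le1,\qquad K_0^\top\zeta=-p,\qquad\mathcal N(K_{0,Z})=\mathbb Rd, \tag{3.2}$$

*where $K_{0,Z}$ consists of the rows in $Z=\{j:|\zeta_j|<1\}$. Take $N=1$, $G=I$, $\alpha_1=\beta=1$, $K=\Lambda K_0$ and $\tau=1/\Lambda$. For sufficiently large $\Lambda$, there are $f$ and $u^0$ such that $u^k\ne u^*$ for all $k$ and*

$$\limsup_{k\to\infty}\frac{\|u^{k+1}-u^*\|_M}{\|u^k-u^*\|_M}=1. \tag{3.3}$$

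*If the ray has order $a$, then also, for some $c>0$,*

$$\|u^k-u^*\|_M\ge c\,k^{-1/(a-2)}\qquad(k\ge1). \tag{3.4}$$

*Proof.* **Step 1: the data.** Put $\hat u=x+p$ and $\phi(\xi)=\phi_p(x+\xi)$. Expanding the square shows that

$$\min_w\{h(w)+\tfrac12\|\hat u+\xi-w\|^2\}=\text{const}+\langle p,\xi\rangle+\phi(\xi).$$

Choose $f$ so that $(K\hat u-f)_j$ equals $\tau\zeta_j$ for $j\in Z$ and $2\tau\zeta_j$ otherwise. The function

$$\psi_\tau(r)=\min_z\{\tau|z|+\tfrac12(r-z)^2\}$$

equals $r^2/2$ for $|r|\le\tau$ and $\tau|r|-\tau^2/2$ otherwise. Since $\tau K^\top\zeta=-p$, the linear terms cancel. For small $\xi$ we obtain

$$F(\hat u+\xi)=F(\hat u)+\phi(\xi)+\tfrac12\|K_Z\xi\|^2. \tag{3.5}$$

In particular, $\hat u$ minimizes $F$. By (2.2), an orbit starting close enough to $\hat u$ stays where (3.5) holds. By (2.1), the vectors $\xi^k=u^k-\hat u$ then satisfy

$$\xi^{k+1}=T\xi^k-M^{-1}\nabla\phi(\xi^k),\qquad T=I-M^{-1}K_Z^\top K_Z. \tag{3.6}$$

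**Step 2: an invariant cone.** Let $M_0=I+K_0^\top K_0$. By (3.2), there is $\kappa\in(0,1]$ such that

$$\|K_{0,Z}y\|^2\ge\kappa\min_s\|y-sd\|_{M_0}^2\quad\text{for all }y.$$

For $\Lambda\ge1$ we have $M\preceq\Lambda^2M_0$. Hence $\|K_Zy\|^2\ge\kappa\|y\|_M^2$ whenever $y$ is $M$-orthogonal to $d$. The map $T$ is self-adjoint and positive semidefinite in the $M$-inner product. It fixes $d$ and has norm at most $1-\kappa$ on the orthogonal complement.

Since $K_0$ is injective, $\varepsilon=\|M^{-1}\|\le\kappa/4$ for large $\Lambda$. By (2.3), $\|\nabla\phi(\xi)\|\le\|\xi\|$, and so

$$\|M^{-1}\nabla\phi(\xi)\|_M\le\sqrt\varepsilon\,\|\nabla\phi(\xi)\|\le\varepsilon\|\xi\|_M.$$

Normalize $\|d\|_M=1$. Write $\xi^k=t_kd+y^k$ with $y^k$ $M$-orthogonal to $d$, and let $\eta_k=\|y^k\|_M$. Start from $\xi^0=t_0d$ with small $t_0>0$. If $t_k>0$ and $\eta_k\le t_k$, then $\|\xi^k\|_M\le\sqrt2t_k$, and (3.6) gives

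$$t_{k+1}\ge(1-\kappa/2)t_k\ge\eta_{k+1}.$$

By induction,

$$t_{k+1}\ge t_k/2>0,\qquad t_k\le\|\xi^k\|_M\le\sqrt2\,t_k\qquad(k\ge0). \tag{3.7}$$

By Proposition 2.1 and (3.5), the limit of $\xi^k$ has the form $t_\infty d$ with $t_\infty\ge0$ and $\phi(t_\infty d)=0$. The ray leaves $C_p$ immediately, so $t_\infty=0$ and $u^*=\hat u$.

**Step 3: failure of q-linear convergence.** For every $s>0$, convexity gives $s\langle\nabla\phi(\xi),d\rangle\le\phi(sd)+\langle\nabla\phi(\xi),\xi\rangle$. The last term is at most $\|\xi\|^2\le\|\xi\|_M^2$. Therefore

$$t_k-t_{k+1}=\langle\nabla\phi(\xi^k),d\rangle\le\frac{\phi(sd)+2t_k^2}{s}. \tag{3.8}$$

The ratios in (3.3) are at most one. If their upper limit were smaller, (3.7) would give an integer $J$ with $t_{k+J}\le t_k/2$ for all large $k$.

Choose positive $s_j,\delta_j\to0$ with $\phi(s_jd)\le\delta_j^2s_j^2$. Let $k=k(j)$ be the first index with $t_k\le\delta_js_j$. Then $k(j)\to\infty$, and $t_k\ge\delta_js_j/2$ for large $j$. For $i\ge k$, (2.2) and (3.7) give $t_i\le\sqrt2\,\delta_js_j$. By (3.8) with $s=s_j$,

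$$t_i-t_{i+1}\le5\delta_j^2s_j\le10\delta_jt_k.$$

Thus $t_{k+J}\ge(1-10J\delta_j)t_k$, a contradiction for large $j$. This proves (3.3).

**Step 4: the power bound.** Suppose that $\phi(td)=O(t^a)$. Taking $s=t_k^{2/a}$ in (3.8) gives $\liminf t_{k+1}/t_k\ge1$. By (2.3) and (3.6),

$$\|\nabla\phi(\xi^k)\|\le c_1t_k^{a/2}+\sqrt\varepsilon\,\eta_k,\qquad\eta_{k+1}\le(1-\kappa/2)\eta_k+c_1t_k^{a/2}.$$

Dividing the second inequality by $t_{k+1}^{a/2}$ shows that $\eta_k/t_k^{a/2}$ is bounded. Hence $\|y^k\|$ and $\|\nabla\phi(\xi^k)\|$ are $O(t_k^{a/2})$. Convexity between $\xi^k$ and $2t_kd$ now gives

$$t_k(t_k-t_{k+1})\le\phi(2t_kd)+\langle\nabla\phi(\xi^k),y^k\rangle\le c_2t_k^a.$$

It follows that $t_{k+1}^{2-a}\le t_k^{2-a}+c_3$ for large $k$, which proves (3.4). □

**Theorem 3.5 (Exact criterion).** *For a convex and coercive $h:\mathbb R^q\to\mathbb R$, the following are equivalent.*

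1. *$h$ is admissible.*
2. *For every instance and every bounded set of starting points, (3.1) holds with some $\theta<1$.*
3. *For every instance and every starting point, there is $\theta<1$ such that $\|u^{k+1}-u^*\|_M\le\theta\|u^k-u^*\|_M$ for all large $k$.*
4. *$h$ has no slow ray.*

*If $h$ is semialgebraic and these conditions fail, then some orbit of some instance satisfies (3.4) for some $a>2$.*

*Proof.* Theorem 3.3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. Lemma 3.2 gives $4\Rightarrow1$.

For $3\Rightarrow4$, suppose that $(p,x,d)$ is a slow ray with $\|d\|=1$. Let $r_1,\dots,r_{q-1}$ be an orthonormal basis of $d^\perp$, and fix $c>\|p\|$. Let $K_0$ have the rows

$$cr_1^\top,\ \dots,\ cr_{q-1}^\top,\qquad cd^\top,\qquad(c+\langle p,d\rangle)d^\top.$$

Set $\zeta_j=-\langle p,r_j\rangle/c$ for $j<q$, $\zeta_q=1$ and $\zeta_{q+1}=-1$. Then (3.2) holds, and Lemma 3.4 contradicts statement 3.

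If $h$ is semialgebraic, then $t\mapsto\phi_p(x+td)$ is positive and semialgebraic for $t>0$. By its Puiseux expansion it is asymptotic to $c't^a$ as $t\downarrow0$, and slowness forces $a>2$. □

The theorem is unchanged if instances must have the square format of [15]. To embed the example with $n=2$ and $m=q$, append three blocks of $q$ unknowns, each seen only by its own $G_i$ and started at a minimizer of $h$. Then pad $K$ and $f$ with zeros.

## 4. Results for multichannel images.

In this section $G_iu\in\mathbb R^{m\times2}$ has the periodic horizontal and vertical forward differences as its columns.

### 4.1. Convolution blurs.

Call a norm $h$ on $\mathbb R^{m\times2}$ *rotation-invariant* if $h(XO)=h(X)$ for all orthogonal $2\times2$ matrices $O$, including reflections. For such norms, restricting attention to convolution problems does not enlarge the class of Theorem 3.5.

**Theorem 4.1.** *Let $h$ be a rotation-invariant norm that is not admissible. Let $n$ be even, $\alpha_i\equiv1$ and $\beta>0$. There is a periodic cross-channel convolution $K$ satisfying Assumption 1, with a $2\times2$ kernel of entrywise positive matrices, and there are $\tau,f,u^0$ such that (3.3) holds. If $h$ has a slow ray of order $a$, they can be chosen so that (3.4) holds as well.*

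*Proof.* By rescaling $f$ and $u^0$, we may take $\beta=1$. Let $(p,x,d)$ be a slow ray, and use subscripts for columns.

We first adjust the ray. Homogeneity of $h_p$ gives

$$\phi_p(\lambda y)\le\max\{\lambda,\lambda^2\}\,\phi_p(y)\qquad(\lambda>0). \tag{4.1}$$

If $x=0$, then (4.1) gives $\phi_p(td)\ge t^2\phi_p(d)$ for $t\le1$, which contradicts slowness. Hence $\langle p,x\rangle=h(x)>0$.

A quarter turn applied to $p,x,d$ exchanges $\langle p_1,x_1\rangle$ and $\langle p_2,x_2\rangle$. Some intermediate rotation therefore makes both equal to $h(x)/2$. Next, for $c>0$,

$$x+t(d+cx)=(1+ct)\Big(x+\frac t{1+ct}\,d\Big).$$

By (4.1), replacing $d$ by $d+cx$ preserves slowness and order. Taking $c$ large and rescaling $d$, we may assume that

$$a_j=\langle p_j,d_j\rangle>0\quad(j=1,2),\qquad a_1+a_2=2.$$

Let $A_j$ be an $m\times m$ matrix whose first row is $p_j^\top/a_j$ and whose other rows form a basis of $d_j^\perp$. It is invertible and $A_jd_j=e_1$. For $Y=[y_1,y_2]$, define

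$$K_0Y=(A_1y_1+A_2y_2;\ A_1y_1-A_2y_2),\qquad\zeta=\big(-e_1;\ \tfrac12(a_2-a_1)e_1\big).$$

Then $K_0$ is invertible and $K_0^\top\zeta=-p$. Only the first entry of $\zeta$ has modulus one, and $K_0d=(2e_1;0)$. Thus (3.2) holds. Lemma 3.4 supplies $\Lambda$, data $(f^+;f^-)$ and a slow orbit $Y^k$. Denote the reduced objective and the metric of that instance by $\tilde F$ and $\tilde M$.

It remains to realize this instance on images. At pixel $i=(i_1,i_2)$, let $\chi_j(i)=(-1)^{i_j}$, and put

$$u_Y=-\tfrac12(\chi_1y_1+\chi_2y_2),\qquad\mathcal U=\{u_Y:Y\in\mathbb R^{m\times2}\}.$$

Let $K$ be convolution with the kernel

$$\mathsf k(i)=c_0(I+\mathbf 1\mathbf 1^\top)-\frac\Lambda{\sqrt2}\big(\chi_1(i)A_1+\chi_2(i)A_2\big),\qquad i\in\{0,1\}^2.$$

For large $c_0$ all its entries are positive. It is injective on constant images, so Assumption 1 holds. Direct calculation gives

$$G_iu_Y=Y\operatorname{diag}(\chi_1(i),\chi_2(i)),\qquad Ku_Y=\sqrt2\,\Lambda(\chi_1A_1y_1+\chi_2A_2y_2).$$

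Take $\tau=\sqrt2/\Lambda$. Let $f\in\mathcal U$ have the value $\sqrt2f^\pm$ at pixels with $\chi_1=1$ and $\chi_2=\pm1$. The invariance of $h$ and the identity $\frac12\psi_{\sqrt2/\Lambda}(\sqrt2r)=\psi_{1/\Lambda}(r)$ yield

$$F(u_Y)=n^2\tilde F(Y),\qquad\|u_Y\|_M^2=n^2\|Y\|_{\tilde M}^2. \tag{4.2}$$

The space $\mathcal U$ is the common fixed space of the maps $u\mapsto u(\cdot+(2,0))$ and $u\mapsto-u(\cdot+(1,1))$. Both preserve $F$ and $\|\cdot\|_M$. They therefore commute with the iteration (2.1), which leaves $\mathcal U$ invariant. By (4.2), the orbit starting from $u_{Y^0}$ is $u_{Y^k}$. □

### 4.2. Norms of singular values.

Let $m\ge2$, and let $\sigma=(\sigma_1,\sigma_2)$ be the singular values of $X\in\mathbb R^{m\times2}$ in decreasing order. Let $\nu$ be a norm on $\mathbb R^2$ invariant under sign changes and exchange of coordinates. Then $h(X)=\nu(\sigma)$ is a rotation-invariant norm.

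We call $\nu$ *flat* at a point if it is linear near that point. We write $\mathbf E_{ij}$ for the matrix units and $\operatorname{diag}(x)=x_1\mathbf E_{11}+x_2\mathbf E_{22}$.

**Theorem 4.2.** *The norm $h(X)=\nu(\sigma)$ is admissible if and only if all of the following hold:*

- *(a) $\nu$ is admissible;*
- *(b) $\nu$ is not flat at $(1,1)$;*
- *(c) either $m=2$, or $\nu$ is not flat at $(1,0)$.*

*Proof.* By orthogonal invariance, it suffices to consider $p=\operatorname{diag}(\pi)$ with $\pi_1\ge\pi_2\ge0$. Put

$$\Delta_1=\sigma_1-X_{11}\ge0,\qquad\Delta_2=\sigma_1+\sigma_2-X_{11}-X_{22}\ge0.$$

Then

$$h(X)-\langle p,X\rangle=\big(\nu(\sigma)-\langle\pi,\sigma\rangle\big)+(\pi_1-\pi_2)\Delta_1+\pi_2\Delta_2. \tag{4.3}$$

Together with $\nu=h\circ\operatorname{diag}$, this shows that $p$ is a subgradient of $h$ exactly when $\pi$ is one of $\nu$.

*Necessity.* Condition (a) follows from Proposition 2.3. If $\nu$ is flat at $(1,1)$, its gradient there has the form $\pi=(\pi_1,\pi_1)$. On the plane

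$$X=(1+s)\mathbf E_{11}+(1-s)\mathbf E_{22}+t(\mathbf E_{12}+\mathbf E_{21}),$$

we have $h_p=\nu(1+r,1-r)-2\pi_1$, where $r=\sqrt{s^2+t^2}$. So $C_p$ meets this plane in a disc of positive finite radius, and (P) fails.

If $m\ge3$ and $\nu$ is flat at $(1,0)$, its gradient there is $\pi=(\pi_1,0)$. On the plane $X=\mathbf E_{11}+s\mathbf E_{22}+t\mathbf E_{32}$ we have $h_p=\nu(1,r)-\pi_1$. The section of $C_p$ is again such a disc.

*Sufficiency.* Let $\Gamma$ be the contact cone of $\nu$ at $\pi$. The set $\operatorname{diag}\Gamma$ is polyhedral and contained in $C_p$. Both (P) and (Q) will follow once we show, on bounded sets, that

$$\operatorname{dist}(X,\operatorname{diag}\Gamma)^2=O(h_p(X)). \tag{4.4}$$

By (a) and (4.3), $\operatorname{dist}(\sigma,\Gamma)^2=O(h_p(X))$. If $\Gamma=\{0\}$, this is (4.4). Otherwise $\pi_1>0$, and there are four cases.

If $\pi_1>\pi_2>0$, then (4.3) controls both $\Delta_1$ and $\Delta_2$. We conclude from

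$$\|X-\operatorname{diag}\sigma\|^2=2(\sigma_1-\sigma_2)\Delta_1+2\sigma_2\Delta_2. \tag{4.5}$$

If $\pi_1=\pi_2$, symmetry and (b) give $\Gamma=\mathbb R_+(1,1)$. With $\bar\sigma=(\sigma_1+\sigma_2)/2$,

$$\|X-\operatorname{diag}(\bar\sigma,\bar\sigma)\|^2=\operatorname{dist}(\sigma,\Gamma)^2+2\bar\sigma\Delta_2=O(h_p(X)).$$

If $\pi_2=0$ and $m\ge3$, symmetry and (c) give $\Gamma=\mathbb R_+(1,0)$. Then

$$\|X-\sigma_1\mathbf E_{11}\|^2=\operatorname{dist}(\sigma,\Gamma)^2+2\sigma_1\Delta_1=O(h_p(X)).$$

Finally, let $\pi_2=0$ and $m=2$. Negating the second row preserves $h_p$ and $\operatorname{diag}\Gamma$, so we may assume $\det X\ge0$. Then

$$(\sigma_1-\sigma_2)^2=(X_{11}-X_{22})^2+(X_{12}+X_{21})^2,$$

which gives $\Delta_2\le2\Delta_1$. Now (4.3) and (4.5) prove (4.4). □

Polygonal norms are admissible by Proposition 2.3. So are the $\ell_r$ norms with $1<r\le2$, because their squares are strongly convex [1]. For the remaining standard choices there are explicit slow rays.

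- **Nuclear norm.** Take $p=\mathbf E_{11}+\mathbf E_{22}$, $x=\mathbf E_{11}$ and $d=\mathbf E_{12}+\mathbf E_{21}$. For $t>0$, the point $x+td$ lies outside $C_p$, while $x+td+t^2\mathbf E_{22}$ lies in it. The order is 4.
- **Schatten norm with $2<r<\infty$.** Take $p=x=\mathbf E_{11}$ and $d=\mathbf E_{22}$. Then $h_p(x+td)=(1+t^r)^{1/r}-1$. The order is $r$.
- **Spectral norm with $m\ge3$.** Take $p=\mathbf E_{11}$, $x=\mathbf E_{11}+\mathbf E_{22}$ and $d=\mathbf E_{32}$. The point $x+td$ lies outside $C_p$, and adding $(\sqrt{1+t^2}-1)\mathbf E_{11}$ moves it into $C_p$. The order is 4.

Theorems 3.5, 4.1 and 4.2 thus give the following for $m\ge2$.

| Norm of the Jacobian | q-linear on every instance | Error lower bound on some convolution instance |
|---|---|---|
| Nuclear | no | $ck^{-1/2}$ |
| Schatten, $1<r\le2$ | yes | — |
| Schatten, $2<r<\infty$ | no | $ck^{-1/(r-2)}$ |
| Spectral, $m=2$ | yes | — |
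| Spectral, $m\ge3$ | no | $ck^{-1/2}$ |
| $\sigma_1+\lambda\sigma_2$, $0<\lambda<1$ | yes | — |

### 4.3. Restoring q-linear convergence.

Any norm becomes admissible after an arbitrarily small change. For the $\ell_1$ norm, the changed regularizer is the sparse group penalty of [17].

**Proposition 4.3.** *For every norm $h$ and every $\epsilon>0$, the norm $h+\epsilon\|\cdot\|$ is admissible.*

*Proof.* A gap of the sum is a gap of $h$ plus a gap of $\epsilon\|\cdot\|$. The contact set of the latter is a ray or $\{0\}$, and that of the former is a cone. Their intersection is therefore that ray or $\{0\}$. In the first case, the Euclidean gap alone gives (Q). In the second, the total gap is homogeneous and positive away from zero, hence at least $c\|x\|$. □

The proximal map of the sum is that of $h$ followed by Euclidean shrinkage [16]. The change therefore costs one extra shrinkage per pixel.

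## 5. Concluding remarks.

Conditions (P) and (Q) describe exactly the finite, coercive convex regularizers for which Algorithm 1 converges q-linearly on every instance. For rotation-invariant norms, they remain necessary when only forward differences and $2\times2$ convolution kernels are allowed.

The criterion is a worst-case statement for fixed penalty parameters. The factor $\theta$ depends on the instance and is not explicit. The slow orbits use specially chosen data and starting points, so a non-admissible regularizer may still converge linearly on a given image. We have not determined whether Theorem 4.1 extends to all norms without rotation invariance.
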